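# Global error bounds for convex polynomials with perturbed linear constraints: the possible moduli and discontinuity types

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex polynomial restricted to a polyhedron has a global error bound, which is of Lipschitz type under the Slater condition (Li, Math Program 137:37–64, 2013). We determine what remains of this result when the linear constraints may also be violated, with no restriction on the degree or the dimension. The best global error bound is then a semialgebraic, nondecreasing and co-radiant function of the residual that vanishes at zero. We show that every such function occurs, up to an arbitrarily small linear term, for one convex polynomial and two linear inequalities satisfying the Slater condition. We also classify the types of Hausdorff discontinuity of convex polynomial mappings, studied by Andronov and Belousov. They are exactly the finite unions of closed intervals of $[0,+\infty]$ that contain $0$. Finally, under the Slater condition and in suitable fixed degrees, the best global Hölder exponent can be exponentially small in the dimension, and deciding whether a global error bound exists is $\forall\mathbb R$-hard.

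**Keywords** Error bound · Convex polynomial · Hausdorff upper semicontinuity · Semialgebraic function · Sensitivity analysis

**Mathematics Subject Classification** 90C31 · 90C25 · 14P10

## 1 Introduction

Let $g_1,\dots,g_m$ be convex polynomials on $\mathbb R^n$ and let $g=\max_i g_i$. Put
$$M(\lambda):=\{x: g_i(x)\le\lambda_i,\ i=1,\dots,m\},\qquad \lambda\in\mathbb R^m,$$
and assume that the system is consistent, that is, $S:=M(0)\ne\emptyset$. For $M(\lambda)\neq\emptyset$ and $\rho\ge0$, define the *excess* and the *modulus* of the system by
$$e(\lambda):=\sup_{x\in M(\lambda)}d(x,S)\in[0,+\infty],\qquad \omega(\rho):=e(\rho,\dots,\rho).$$
The modulus is the smallest nondecreasing function with $d(x,S)\le\omega([g(x)]_+)$ for all $x$, where $[\alpha]_+=\max\{\alpha,0\}$. In particular, the Hölder-type global error bound
$$d(x,S)\le\tau\big([g(x)]_++[g(x)]_+^{\theta}\big)\quad\text{for all }x\in\mathbb R^n \tag{1.1}$$
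holds if and only if $\omega(\rho)\le\tau(\rho+\rho^\theta)$ for all $\rho\ge 0$. Here $\theta\in(0,1]$, and the bound is of Lipschitz type when $\theta=1$. We ask which functions $\omega$ and $e$ can occur.

Hoffman [8] proved (1.1) with $\theta=1$ for linear systems. For convex quadratic systems, it holds with $\theta=1$ under the Slater condition [12], and with some $\theta>0$ in general [17]. A single convex polynomial was treated in [9,18]. In extending the results of W. Li [11] to piecewise convex polynomials, G. Li [10] considered one convex polynomial of degree $d$ together with linear constraints. At points *satisfying the linear constraints*, he proved (1.1) with $\theta=\kappa(n,d)^{-1}$, where $\kappa(n,d)=(d-1)^n+1$, and with $\theta=1$ under the Slater condition. Ngai [13] obtained global bounds for several polynomials under additional hypotheses. Locally, the Slater condition always gives the exponent $1$ [14], and Yi, Li and Pong [19] recently obtained the local exponent $d^{-\min\{m,n\}}$ without it.

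The restriction to points satisfying the linear constraints cannot simply be dropped, because $e(\lambda)$ need not tend to zero with $\lambda$. Examples go back to Shironin [16]. Andronov and Belousov devoted a series of papers [2–6] to the types of this discontinuity. Here the type is understood as the set of limit values of $e(\lambda)$ as $\lambda\to0$. Their example of degree $204$, discussed in [10, Example 3.1 and footnote 4], has the type $\{0,\gamma\}$ with $\gamma>0$. Our account of this work relies on [10], and we claim no priority for any individual type.

The aim of this paper is to pass from examples to complete descriptions. All the systems we construct satisfy the Slater condition. In the first two results, their degree and dimension depend on the prescribed data.

1. Every function with the elementary properties of a modulus (Definition 2.1) is, up to an arbitrarily small linear term, the modulus of one convex polynomial and two linear functions (Theorem 3.1). With auxiliary constraints, the same holds for the excess on $\mathbb R^m_+$ (Theorem 3.2).
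2. The types of convex polynomial systems are exactly the finite unions of closed intervals of $[0,+\infty]$ containing $0$. Each occurs for one convex polynomial and three linear functions (Theorem 3.4).
3. For integers $n\ge6$ and $k\ge2$, one convex polynomial of degree $24k+114$ on $\mathbb R^n$ and two linear functions can have best exponent exactly $k^{-(n-5)}$ in (1.1) (Theorem 3.3).
4. For one convex polynomial of degree $54$ and one linear function, deciding whether a global error bound exists is $\forall\mathbb R$-hard (Theorem 3.5).

These results come from one construction. It makes any polynomially parametrized family of convex quadratic functions appear at infinity in a single convex polynomial. Two of its devices are taken from the examples in [2,3,16]: adding dominating even terms to obtain convexity, and subtracting a free variable. What we add is the treatment of an arbitrary family, with a matching upper estimate valid at every point.

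Section 2 contains definitions and two lemmas on semialgebraic functions. Section 3 presents the construction and its consequences. Section 4 discusses the scope of the results.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and set $d(x,\emptyset)=+\infty$. Inequalities and minima of vectors are taken componentwise. For a polynomial $h$, the sum of the absolute values of its coefficients is $\|h\|_1$. A system satisfies the *Slater condition* if $g(x_0)<0$ for some $x_0$.

A function $\varphi$ with values in $[0,+\infty]$ is *semialgebraic* if $\{(\lambda,c):c<\varphi(\lambda)\}$ is a semialgebraic set. We use the Tarski–Seidenberg theorem [7] without further mention.

**Definition 2.1** A function $\varphi:\mathbb R^m_+\to[0,+\infty]$ is *admissible* if it is semialgebraic and nondecreasing, $\varphi(0)=0$, and it is *co-radiant*, that is,
$$\varphi(t\lambda)\ge t\varphi(\lambda)\quad\text{for all }t\in(0,1],\ \lambda\in\mathbb R^m_+ .$$

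**Definition 2.2** The *type* of a consistent system is the set of all $b\in[0,+\infty]$ such that $e(\lambda^k)\to b$ for some sequence $\lambda^k\to0$ with $\lambda^k\ne0$ and $M(\lambda^k)\ne\emptyset$.

Thus $M$ is Hausdorff upper semicontinuous at $0$ exactly when the type is $\{0\}$.

We need two known facts. The first is [10, Lemma 2.1(1)] and the second is [7, Proposition 2.6.2].

**Lemma 2.1**

(1) *Let $f$ be a convex polynomial with recession function $f^\infty$. If $f^\infty(v)=0$, then $f(x+tv)=f(x)$ for all $x$ and all $t\in\mathbb R$.*

(2) *A continuous semialgebraic real function on a closed semialgebraic subset of $\mathbb R^N$ is bounded in absolute value by $C(1+\|s\|^2)^j$ for some $C>0$ and $j\in\mathbb N$.*

The next lemma gives a polynomial that detects whether a parameter lies in a given open set.

**Lemma 2.2** *Let $\Omega\subseteq\mathbb R^k$ be open and semialgebraic. There are $N\ge k$ and a polynomial $T\ge1$ on $\mathbb R^N$ with the following properties, where $\pi(s)=(s_1,\dots,s_k)$:*

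(1) *every point of $\Omega$ equals $\pi(s)$ for some $s$ with $T(s)=1$;*

(2) *$T(s)\ge1+\|s\|^2$ whenever $\pi(s)\notin\Omega$.*

*Proof* Write $\Omega$ as a finite union of sets given by polynomial equations and strict inequalities. Replace each inequality $p>0$ by $py^2=1$, with a new variable $y$. Taking sums of squares and products, we obtain a polynomial $P$ with $\Omega=\pi(\{P=0\})$.

The set $\{s:\pi(s)\notin\Omega\}$ is closed and contains no zero of $P$. By Lemma 2.1(2), we have $\|s\|^2/P(s)^2\le C(1+\|s\|^2)^j$ on this set. Take $T=1+C(1+\|s\|^2)^jP^2$. □

Increasing co-radiant functions are suprema of truncated min-type functions; see Rubinov [15]. We need a polynomially parametrized form of this representation.

**Lemma 2.3** *Let $\varphi$ be admissible on $\mathbb R^m_+$ and let $\emptyset\ne I\subseteq\{1,\dots,m\}$. There are polynomials $T,c$ and $l_i$ $(i\in I)$ on some $\mathbb R^N$, with $T\ge1$ and $0\le c(s),l_i(s)\le\|s\|^2$, such that:*

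(1) *for all $s\in\mathbb R^N$ and $\lambda\in\mathbb R^m_+$,*
$$\min\Big\{c(s),\ \min_{i\in I}\frac{l_i(s)\lambda_i}{T(s)}\Big\}\le\varphi(\lambda)+\|\lambda\|;$$

(2) *if $\lambda\in\mathbb R^m_+$ has support $I$ and $0<\gamma<\varphi(\lambda)$, there is $s$ with $T(s)=1$ and $c(s)=l_i(s)\lambda_i=\gamma$ for all $i\in I$.*

*Proof* Let $v\in\mathbb R^m_+$ have support $I$. Monotonicity and co-radiance give, with $0\cdot\infty=0$,
$$\varphi(\lambda)\ge\min\Big\{1,\min_{i\in I}\frac{\lambda_i}{v_i}\Big\}\varphi(v)\quad\text{for all }\lambda\in\mathbb R^m_+. \tag{2.1}$$
In particular, $\varphi$ is lower semicontinuous at $v$.

For $y=(y_0,(y_i)_{i\in I})$ with nonzero coordinates, let $v(y)$ be the vector with entries $y_0^2/y_i^2$ for $i\in I$ and $0$ elsewhere. The set $\Omega$ of those $y$ with $y_0^2<\varphi(v(y))$ is open and semialgebraic. Take $T$ from Lemma 2.2 and, writing $y=\pi(s)$, put $c=y_0^2$ and $l_i=y_i^2$.

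If $y\in\Omega$, then (1) follows from (2.1) and $T\ge1$. If $y\notin\Omega$, it follows from $l_i\le T$. For (2), apply Lemma 2.2(1) with $y_0=\sqrt\gamma$ and $y_i=\sqrt{\gamma/\lambda_i}$. □

## 3 Global error bound results

We start with the restrictions that every system obeys.

**Proposition 3.1** *For a consistent system of convex polynomials, the following statements hold:*

(1) *$\omega$ and the restriction of $e$ to $\mathbb R^m_+$ are admissible;*

(2) *the type contains $0$ and is a finite union of closed intervals of $[0,+\infty]$, single points being allowed.*

*Proof* For (1), only co-radiance needs an argument. Let $x\in M(\lambda)$, let $y$ be its projection onto $S$, and let $t\in(0,1]$. The point $y+t(x-y)$ lies in $M(t\lambda)$ and also projects to $y$. Hence $e(t\lambda)\ge t\,d(x,S)$.

For (2), identify $[0,+\infty]$ with $[0,1]$ through $b\mapsto b/(1+b)$. The type is the fibre over $0$ of the closure of the graph of $e|_{\lambda\ne0}$. It is therefore closed and semialgebraic, and so it is a finite union of closed intervals.

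To see that it contains $0$, let $Y$ be the subspace of directions along which every $g_i$ is constant. If $M(1,\dots,1)\cap Y^\perp$ is bounded, compactness gives $\omega(\rho)\to0$ as $\rho\downarrow0$. Otherwise this set has a recession direction $v\in Y^\perp\setminus\{0\}$. Then $g_i^\infty(v)\le0$ for all $i$, and Lemma 2.1(1) gives $g_j^\infty(v)<0$ for some $j$.

Let $\lambda_j<0$ and $\lambda_i=0$ for $i\ne j$. Moving from a point of $S$ along $v$ shows that $\emptyset\ne M(\lambda)\subseteq S$. Thus $e(\lambda)=0$ for all such $\lambda$. □

### 3.1 A convex polynomial with a prescribed family at infinity

Fix an integer $a\ge2$. For $u\in\mathbb R$, $w\in\mathbb R^{N+1}$ and $\zeta\in\mathbb R^p$, put
$$U=1+u^2,\qquad W=1+\|w\|^2,\qquad Z=1+\|\zeta\|^2,$$
and
$$\begin{aligned}
A_1&=U^{2a}, & A_2&=W^{2a+1}, & A_3&=Z^{6a+3},\\
A_4&=W^{2a}Z^3, & A_5&=U^{2a-1}W, & A_6&=UW^{2a-1}Z^2 .
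\end{aligned}$$
For $\delta\in(0,1)$, define
$$G=A_1+A_2+A_3+\delta^2(A_4+A_5)+\delta^4A_6 .$$
This polynomial has degree $12a+6$. For fixed $(u,w)$, it is an increasing function of $\|\zeta\|$.

**Lemma 3.1** *There is a rational $\delta\in(0,1)$, depending only on $a$, with the following property. Let $H(w,\zeta)$ be a polynomial with $\|H\|_1\le1$ that is homogeneous of degree $2a$ in $w$, and convex of degree at most two in $\zeta$. Then $F=G+\delta^4U^aH$ is convex, and*
$$F(u,w,\zeta)-F(0,0,\zeta)\ge A_1+A_2-2. \tag{3.1}$$

*Proof* Fix a point and a direction $(v_1,v_2,v_3)$, and denote derivatives in this direction by primes. Set
$$\alpha_1=|v_1|/\sqrt U,\qquad\alpha_2=\|v_2\|/\sqrt W,\qquad\alpha_3=\|v_3\|/\sqrt Z .$$
We have $U''=2U\alpha_1^2$ and $|U'|\le2U\alpha_1$, and likewise for $W$ and $Z$. Hence, for $A=U^{k_1}W^{k_2}Z^{k_3}$ with nonnegative integers $k_i$,
$$A''\ge A\Big(2\sum_ik_i\alpha_i^2-8\sum_{i<j}k_ik_j\alpha_i\alpha_j\Big). \tag{3.2}$$

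Differentiating $H$ $i$ times along $v_2$ and $j$ times along $v_3$ gives a quantity of absolute value at most $(2a)^i2^jW^aZ\alpha_2^i\alpha_3^j$. Indeed, this holds for each monomial, and $\|H\|_1\le1$. Moreover, the second derivative of $H$ along $v_3$ is nonnegative. With $A_0:=U^aW^aZ=\sqrt{A_5A_6}$, it follows that
$$(U^aH)''\ge-4a^2A_0\sum_{(i,j)\ne(3,3)}\alpha_i\alpha_j . \tag{3.3}$$

The positive terms in (3.2) contribute at least $2\sum_iD_i\alpha_i^2$ to $F''$, where
$$\begin{aligned}
D_1&=A_1+\delta^2A_5+\delta^4A_6,\\
D_2&=A_2+\delta^2(A_4+A_5)+\delta^4A_6,\\
D_3&=A_3+\delta^2A_4+\delta^4A_6 .
\end{aligned}$$
To control the negative terms, we use
$$A_4\le\max\{A_2,A_3\},\qquad A_5\le\max\{A_1,A_2\},\qquad A_6\le\max\{A_4,A_5\}.$$
The first inequality follows by comparing $W$ with $Z^3$, and the second by comparing $U$ with $W$. With $r=U/W$, the third reads $rZ^2\le\max\{Z^3,r^{2a-1}\}$, which holds because $Z\ge1$ and $2a-1\ge3$.

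The first two inequalities give
$$\delta^2A_4\le\delta\sqrt{D_2D_3},\qquad\delta^2A_5\le\delta\sqrt{D_1D_2}.$$
Every $D_i$ is at least $\delta^4A_6$, and by the third inequality two of them are at least $\delta^2A_6$. Also $D_1,D_2\ge\delta^2A_5$. Therefore
$$\delta^4A_6\le\delta\sqrt{D_iD_j}\quad(i\ne j),\qquad\delta^4A_0\le\delta\sqrt{D_iD_j}\quad((i,j)\ne(3,3)).$$
Substituting in (3.2) and (3.3), we obtain a constant $C$, depending only on $a$, such that
$$F''\ge2\sum_iD_i\alpha_i^2-C\delta\Big(\sum_i\sqrt{D_i}\,\alpha_i\Big)^2\ge(2-3C\delta)\sum_iD_i\alpha_i^2 .$$
So $F$ is convex once $3C\delta\le2$.

For (3.1), note that $H(0,\zeta)=0$ and $|H|\le\|w\|^{2a}Z$. From $(0,0,\zeta)$ to $(u,w,\zeta)$, the terms $A_3$ and $A_4$ do not decrease, while $\delta^2A_5+\delta^4A_6$ increases by at least
$$\delta^2U^{2a-1}\|w\|^2+\delta^4U\|w\|^{4a-2}Z^2\ge2\delta^3U^a\|w\|^{2a}Z\ge\delta^4U^a|H| .$$
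The terms $A_1$ and $A_2$ together increase by $A_1+A_2-2$. □

Now let $h_1,\dots,h_q$ be polynomials in $(s,\zeta)\in\mathbb R^N\times\mathbb R^p$. Assume that each has degree at most $\nu$ in $s$, and is convex of degree at most two in $\zeta$. No convexity in $s$ is required. Put $h=\max_ih_i$.

Choose an integer $a\ge\max\{2,\nu/2\}$ and $\varepsilon>0$ with $\varepsilon\|h_i\|_1\le1$ for all $i$. Writing $w=(w_0,\bar w)$ and $x=(u,w,\zeta,t)\in\mathbb R^{N+p+3}$, define
$$f_i(x)=G(u,w,\zeta)+\delta^4\varepsilon\,U^aw_0^{2a}\,h_i(\bar w/w_0,\zeta)-t . \tag{3.4}$$
By Lemma 3.1, these are convex polynomials of degree $12a+6$.

Given $J\subseteq\{1,\dots,p\}$, let $P(\lambda)=\{\zeta:\zeta_j\le\lambda_j,\ j\in J\}$ for $\lambda\in\mathbb R^J$. We consider the system
$$M(\lambda,\mu)=\{x:\ \zeta\in P(\lambda),\ \ f_i(x)\le\mu_i,\ i=1,\dots,q\}, \tag{3.5}$$
with excess $e(\lambda,\mu)$. Since $t$ can be taken arbitrarily large, all these sets are nonempty and the Slater condition holds.

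The next proposition reduces the study of (3.5) to that of the functions $h(s,\cdot)$.

**Proposition 3.2** *The system (3.5) has the following properties.*

(1) *For all $\lambda,\mu,s$ and all $\zeta\in P(\lambda)$,*
$$e(\lambda,\mu)\ge d\big(\zeta,\{\zeta'\in P(0):h(s,\zeta')\le h(s,\zeta)\}\big).$$

(2) *Fix $\lambda$ and $b\ge0$. Suppose that for every $s$ and every $\zeta\in P(\lambda)$ there is $\zeta'\in P(0)$ with*
$$h(s,\zeta')\le h(s,\zeta),\qquad\|\zeta'-\zeta\|\le b \tag{3.6}$$
*and $\|\zeta'\|\le\|\zeta\|$. Then $e(\lambda,\mu)\le b+\|\mu\|$ for all $\mu$.*

(3) *Let $K\ge1$ and $a\ge\nu/2+7$, and let $\varepsilon$ be sufficiently small, depending only on $K$, $a$ and the $h_i$. Suppose that the hypothesis of (2) holds with $\|\zeta'\|\le\|\zeta\|$ weakened to*
$$\|\zeta'\|\le\max\{\|\zeta\|,K(1+\|s\|^2)\}. \tag{3.7}$$
*Then $e(\lambda,\mu)\le b+2\|\lambda\|+\|\mu\|$ for all $\mu$.*

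*Proof* Write $f=\max_if_i$.

[Proof of (1)] We may assume that $D:=e(\lambda,\mu)$ is finite. For large $R$, let
$$x_R=\big(R^{4a+1},\ R^{4a-1}(1,s),\ \zeta,\ t_R\big),$$
with $t_R$ chosen so that $f(x_R)=-\|\mu\|$. Then $x_R\in M(\lambda,\mu)$, so there is $x_R'\in S$ with $\|x_R'-x_R\|\le D$. Along a sequence $R\to\infty$, the $\zeta$-component of $x_R'$ converges to some $\zeta'\in P(0)$ with $\|\zeta'-\zeta\|\le D$.

On the ball of radius $D$ about $x_R$, we have $U\asymp R^{8a+2}$, $W\asymp R^{8a-2}$ and $Z\asymp1$. There the gradients of $A_1,A_2,A_5$ are
$$O(U^{2a-1/2}+W^{2a+1/2})=O(R^{16a^2-1}),$$
and those of $A_3,A_4,A_6$ are $O(UW^{2a-1})=O(R^{16a^2-4a+4})$. So the values of $G-t$ at $x_R$ and $x_R'$ differ by $o(R^{16a^2})$.

On the same balls, $U^aw_0^{2a}/R^{16a^2}\to1$ and $\bar w/w_0\to s$ uniformly. Dividing $f(x_R')-f(x_R)\le\|\mu\|$ by $R^{16a^2}$ and passing to the limit gives $h(s,\zeta')\le h(s,\zeta)$. This proves (1).

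[Proof of (2)] Increasing $t$ by $\|\mu\|$ maps $M(\lambda,\mu)$ into $M(\lambda,0)$. Points with $w_0\ne0$ are dense in $M(\lambda,0)$, since a small change of $w_0$ can be offset by a small increase of $t$. It therefore suffices, here and in (3), to estimate $d(x,S)$ for $x\in M(\lambda,0)$ with $w_0\ne0$.

Put $s=\bar w/w_0$ and take $\zeta'$ as in (3.6). If $\|\zeta'\|\le\|\zeta\|$, replacing $\zeta$ by $\zeta'$ increases neither $G$ nor $h$. The new point lies in $S$, and so $d(x,S)\le b$.

[Proof of (3)] Keep $x$, $s$ and $\zeta'$ as above, and put $\sigma=1+\|s\|^2=\|w\|^2/w_0^2$. Only the case $\|\zeta\|<\|\zeta'\|\le K\sigma$ remains. Set
$$E=A_1+A_2,\qquad\Gamma=\frac{E}{\sqrt{2(U+W)}},\qquad V=U^aW^a,\qquad B=W^{2a-1}(U+W).$$

We first show that, for $x^*=(u,w,\zeta^*,t)$ with $\zeta^*\in P(0)$,
$$f(x^*)\le\Delta\ \text{ and }\ 0\le\Delta\le E\quad\Longrightarrow\quad d(x^*,S)\le\Delta/\Gamma . \tag{3.8}$$
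By (3.1), the point $y=(0,0,\zeta^*,t+2)$ satisfies $f(y)\le\Delta-E$. Convexity gives $x^*+(\Delta/E)(y-x^*)\in S$. Since $\|y-x^*\|^2=U+W+2\le2(U+W)$, (3.8) follows.

Next, we have
$$V\le E,\qquad\Gamma\le E,\qquad V\le2W\Gamma,\qquad VB\le8\Gamma^2 . \tag{3.9}$$
The first two inequalities are immediate. For the third, $2(U+W)V^2$ is at most $4W^2A_1A_2$ if $U\le W^3$, and at most $4A_1^2$ otherwise. For the fourth, $2(U+W)VB$ is at most $8W^{4a+1}\le8A_2^2$ if $U\le W$, and at most $8U^{a+2}W^{3a-1}\le8A_1A_2$ otherwise.

We now compare two ways of reaching $S$. The constants $C_1,C_2$ below depend only on $K$, $a$ and the $h_i$.

The first way replaces $\zeta$ by its projection $\zeta^1$ onto $P(0)$. We have $\|\zeta^1\|\le\|\zeta\|$ and
$$\rho:=\|\zeta^1-\zeta\|\le\min\{\|\lambda\|,K\sigma\}.$$
On the ball of radius $K\sigma$ about $0$, the function $h(s,\cdot)$ is Lipschitz with constant $C_1\sigma^{\nu/2+1}$. As $w_0^{2a}\le W^a\sigma^{-a}$ and $a\ge\nu/2+7$, we get
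$$f(u,w,\zeta^1,t)\le\Delta_1:=\varepsilon C_1V\sigma^{-6}\rho .$$
Require $2\varepsilon C_1K\le1$. Then $\Delta_1\le E$, and (3.8) gives $d(x,S)\le\rho+\Delta_1/\Gamma$. If $\sigma^6\ge W$, then $\Delta_1/\Gamma\le\rho$ by (3.9), and so $d(x,S)\le2\|\lambda\|$. If $\Delta_1/\Gamma\le b$, then $d(x,S)\le b+\|\lambda\|$.

We may therefore assume that $\sigma^6<W$ and $b<\Delta_1/\Gamma$. In this case we replace $\zeta$ by $\zeta'$. On the ball of radius $K\sigma$, the norm $\|\nabla_\zeta G\|$ is bounded by a constant multiple of
$$\sigma^{12a+5}+W^{2a}\sigma^5+UW^{2a-1}\sigma^3 .$$
Since $\sigma^{12a}<W^{2a}$, this gives $\|\nabla_\zeta G\|\le C_2B\sigma^5$. By (3.6) and (3.9),
$$f(u,w,\zeta',t)\le\Delta_2:=C_2B\sigma^5b\le\varepsilon C_1C_2\frac{VB}{\Gamma}\frac{\rho}{\sigma}\le8\varepsilon C_1C_2\,\Gamma\,\frac\rho\sigma .$$
Require also $8\varepsilon C_1C_2K\le1$. As $\rho/\sigma\le\min\{K,\|\lambda\|\}$, we obtain $\Delta_2\le\Gamma\le E$ and $\Delta_2/\Gamma\le\|\lambda\|$. Now (3.8) gives $d(x,S)\le b+\|\lambda\|$. □

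### 3.2 The possible moduli and Hölder exponents

To obtain systems with a single nonlinear constraint, we take $h$ to be the square of a function that is affine in $\zeta$. The following lemma supplies the required points $\zeta'$.

**Lemma 3.2** *Let $T>0$, $c,l\ge0$ and $z,\xi\in\mathbb R$, and put $z'=\min\{z,0\}$. There is $\xi'\le0$ such that*
$$|T(\xi'+c)-lz'|\le|T(\xi+c)-lz|,\qquad|\xi'-\xi|\le[\xi]_++\min\{c,\,l[z]_+/T\}.$$
*Moreover, either $\xi'=\min\{\xi,0\}$, or $z>0$ and $|\xi'|\le c$.*

*Proof* Let $\xi^1=\min\{\xi,0\}$. If $z\le0$, take $\xi'=\xi^1$. This changes $\xi$ only when $\xi>0$, and then $0\le Tc-lz\le T(\xi+c)-lz$.

If $z>0$ and $\xi<-c$, take $\xi'=\xi$. Then $T(\xi+c)-lz\le T(\xi+c)<0$.

If $z>0$ and $\xi\ge-c$, take $\xi'=\xi^1-\min\{\xi^1+c,\,lz/T\}\in[-c,0]$. Then
$$0\le T(\xi'+c)=[T(\xi^1+c)-lz]_+\le[T(\xi+c)-lz]_+ .$$
In each case the bound on $|\xi'-\xi|$ is immediate. □

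**Theorem 3.1** *Let $\varphi:\mathbb R_+\to[0,+\infty]$ be admissible and let $\eta>0$. There is a system of one convex polynomial and two linear functions on some $\mathbb R^n$, satisfying the Slater condition, such that*
$$\varphi(\rho)\le\omega(\rho)\le\varphi(\rho)+\eta\rho\quad\text{for all }\rho\ge0 .$$

*Proof* Take $T,c,l$ from Lemma 2.3 with $m=1$. For $\zeta=(z,\xi)$, let
$$h(s,\zeta)=\big(T(s)(\xi+c(s))-l(s)z\big)^2. \tag{3.10}$$
Form (3.5) with $J=\{1,2\}$, choosing $a$ and $\varepsilon$ as in Proposition 3.2(3) with $K=1$.

Let $\rho>0$ and $0<\gamma<\varphi(\rho)$. Choose $s$ with $T=1$ and $c=l\rho=\gamma$. Then $h(s,\cdot)$ vanishes at $(\rho,0)$, while each of its zeros in $P(0)$ has $\xi\le-\gamma$. Proposition 3.2(1) gives $\omega(\rho)\ge\gamma$. Hence $\omega\ge\varphi$.

For the upper bound, assume $\varphi(\rho)<\infty$, and take any $s$ and any $\zeta\le(\rho,\rho)$. By Lemma 2.3(1), the point $\zeta'=(z',\xi')$ of Lemma 3.2 satisfies (3.6) with $b=\varphi(\rho)+3\rho$. It also satisfies (3.7), because either $\zeta'=\min\{\zeta,0\}$ or $\|\zeta'\|\le c(s)\le\|s\|^2$. Thus $\omega(\rho)\le\varphi(\rho)+7\rho$.

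Finally, apply this construction to the admissible function $\rho\mapsto\varphi(7\rho/\eta)$, and multiply the three constraint functions by $7/\eta$. □

**Corollary 3.1** *Every rational $\theta\in(0,1)$ is the largest exponent in (1.1) for some system of one convex polynomial and two linear functions satisfying the Slater condition.*

*Proof* Take $\varphi(\rho)=\rho^\theta$. □

For these systems, the exponent $1$ is valid on every bounded set [14]. It is also valid on the whole polyhedron defined by the two linear constraints [10, Proposition 3.1].

We next let several right-hand sides vary independently.

**Theorem 3.2** *Let $\varphi:\mathbb R^m_+\to[0,+\infty]$ be admissible and let $\eta>0$. For some $m'$ and $n$, there is a system of $m+m'$ convex polynomials on $\mathbb R^n$, the first $m$ of them linear, which satisfies the Slater condition and*
$$\varphi(\lambda)\le e(\lambda,\lambda')\le\varphi(\lambda)+\eta\|(\lambda,\lambda')\|\quad\text{for all }(\lambda,\lambda')\in\mathbb R^m_+\times\mathbb R^{m'}_+ .$$

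*Proof* By the rescaling used above, it suffices to treat $\eta=5$. For each nonempty $I\subseteq\{1,\dots,m\}$, take $T_I,c_I,l_{I,i}$ from Lemma 2.3, each $I$ having its own block of variables $s_I$. Let $s=(s_I)_I$ and $T=\sum_IT_I$. For $\zeta=(z,\xi)\in\mathbb R^m\times\mathbb R$, put
$$\psi_I(z)=\min_{i\in I}l_{I,i}z_i,\qquad h_I(\zeta)=T_I(\xi+c_I)-\psi_I(z),$$
$$h(s,\zeta)=\max\Big\{0,\ \max_j(-Tz_j),\ \max_Ih_I(\zeta)\Big\}.$$
This is a maximum of finitely many polynomials that are affine in $\zeta$. Form (3.5) with $J=\{1,\dots,m+1\}$, choosing $a$ and $\varepsilon$ as in Proposition 3.2(3) with $K=m+1$. The right-hand sides are $\lambda$ for $z$, $\lambda_0$ for $\xi$, and $\mu$ for the $f_i$. We write $\lambda'=(\lambda_0,\mu)$.

Let $\lambda$ have support $I\ne\emptyset$ and let $0<\gamma<\varphi(\lambda)$. Choose $s_I$ by Lemma 2.3(2) and set the other blocks to zero. Then $h(s,(\lambda,0))=0$, and each point of $P(0)$ with $h\le0$ has $\xi\le-\gamma$. Proposition 3.2(1) gives the lower bound.

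For the upper bound, assume $\varphi(\lambda)<\infty$, and fix $s$ and $\zeta\le(\lambda,\lambda_0)$. Put
$$v=h(s,\zeta)\ge0,\qquad z'=\min\{z,0\},\qquad\xi^1=\min\{\xi,0\}.$$
Then $-Tz_j'\le v$ for all $j$, and $\psi_I(z')=\min\{\psi_I(z),0\}$ for all $I$. Call $I$ *critical* if $h_I(z',\xi^1)>v$. If no $I$ is critical, take $\zeta'=(z',\xi^1)$.

For a critical $I$, we must have $\psi_I(z)>0$, and so
$$0\le v<T_I(\xi^1+c_I)\le Tc_I .$$
In particular, $|z_j'|\le c_I$ for all $j$. If critical sets exist, take $\zeta'=(z',\xi')$ with
$$\xi'=\xi^1-\max_{I\text{ critical}}\min\{\xi^1+c_I,\ \psi_I(z)/T_I\}.$$
For critical $I$, this gives $h_I(\zeta')\le[h_I(z,\xi^1)]_+\le v$. For the other $I$, we have $h_I(\zeta')\le v$ because $\xi'\le\xi^1$. Hence $h(s,\zeta')\le v$. Moreover, each coordinate of $\zeta'$ is at most $\max_Ic_I\le\|s\|^2$ in absolute value, and Lemma 2.3(1) gives $\xi^1-\xi'\le\varphi(\lambda)+\|\lambda\|$.

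In both cases, (3.6) and (3.7) hold with $b=\varphi(\lambda)+2\|(\lambda,\lambda_0)\|$. Proposition 3.2(3) completes the proof. □

In Corollary 3.1, the degree depends on $\theta$. An explicit choice of $h$ gives arbitrarily small exponents in a fixed degree.

**Theorem 3.3** *Let $n\ge6$ and $k\ge2$ be integers, and put $\theta=k^{-(n-5)}$. There is a system on $\mathbb R^n$ of one convex polynomial of degree $24k+114$ and two linear functions, satisfying the Slater condition, such that*
$$\rho^\theta\le\omega(\rho)\le4\rho^\theta+10\rho\quad\text{for all }\rho\ge0 .$$
*In particular, $\theta$ is the largest exponent in (1.1).*

*Proof* Let $N=n-5$. With the convention $s_{N+1}=0$, put
$$Q(s)=\sum_{j=1}^N(s_{j+1}-s_j^k)^2 .$$
Use (3.10) with $T=Q$ and $c=l=s_1^2$. Then $\nu=4k+4$. Form (3.5) with $J=\{1,2\}$ and $a=2k+9$, choosing $\varepsilon$ as in Proposition 3.2(3) with $K=1$. The degree is $12a+6=24k+114$.

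Given $\rho>0$, let $s_1=\rho^{\theta/2}$ and $s_{j+1}=s_j^k$ for $j<N$. Then $Q=\rho$ and $c=\rho^\theta$. So $h(s,\cdot)$ vanishes at $(\rho,0)$, and its zeros in $P(0)$ have $\xi\le-\rho^\theta$. Proposition 3.2(1) gives the lower bound.

For arbitrary $s$, we have $|s_j|^k\le|s_{j+1}|+\sqrt Q$. Downward induction on $j$ yields
$$|s_j|\le2\big(\sqrt Q\big)^{k^{j-1-N}}\ \text{ if }Q\le1,\qquad|s_j|\le2\sqrt Q\ \text{ if }Q\ge1 .$$
Hence $c\le4(Q+Q^\theta)$. Considering $0<Q\le\rho$ and $Q>\rho$ separately, we obtain
$$\min\{c,\,c\rho/Q\}\le4(\rho+\rho^\theta).$$
For $Q>0$ and $\zeta\le(\rho,\rho)$, Lemma 3.2 now gives (3.6) and (3.7) with $b=4\rho^\theta+6\rho$. If $Q=0$, then $s=0$ and $h(s,\cdot)=0$, so $\zeta'=\min\{\zeta,0\}$ serves. Proposition 3.2(3) gives the upper bound. □

Thus an exponent valid for all such systems that have a Hölder-type global error bound must decay at least exponentially in $n$, as $\kappa(n,d)^{-1}$ does. In particular, the local exponent $d^{-\min\{m,n\}}$ of [19] is not valid globally, even when $m=3$ and (1.1) is known to hold for some $\theta$.

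### 3.3 The types of Hausdorff discontinuity

We now prove the converse of Proposition 3.1(2). Here the right-hand sides may have either sign.

**Theorem 3.4** *For $L\subseteq[0,+\infty]$, the following statements are equivalent:*

(1) *$L$ is the type of a consistent system of convex polynomials;*

(2) *$L$ contains $0$ and is a finite union of closed intervals of $[0,+\infty]$, single points being allowed;*

(3) *$L$ is the type of a system of one convex polynomial and three linear functions satisfying the Slater condition.*

*Proof* The implication (3) ⇒ (1) is trivial, and (1) ⇒ (2) is Proposition 3.1(2).

[(2) ⇒ (3)] Let $\beta:[0,+\infty]\to[1,3/2]$ be the increasing homeomorphism $\beta(\gamma)=(2+3\gamma)/(2+2\gamma)$. Let $r(y)=(1+2y^2)/(1+y^2)$, whose range is $[1,2)$. The set
$$\Omega=\{y\in\mathbb R^3:\ y_1^2<\gamma\text{ and }\beta(\gamma)<r(y_3)\text{ for some }\gamma\in L\}$$
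is open and semialgebraic. Take $T$ from Lemma 2.2, and write $c=s_1^2$, $l=s_2^2$ and $r=r(s_3)$. For $\zeta=(z_1,z_2,\xi)$, define the polynomial
$$h(s,\zeta)=(1+s_3^2)^2\big(T(\xi+c)-l(rz_1+z_2)\big)^2 .$$
Form (3.5) with $J=\{1,2,3\}$, choosing $a$ and $\varepsilon$ as in Proposition 3.2(3) with $K=1$.

For $\lambda\in\mathbb R^3$, put
$$\chi(\lambda)=\sup\Big(\{0\}\cup\{\gamma\in L:\ r\lambda_1+\lambda_2>0\text{ for some }r\in(\beta(\gamma),2)\}\Big).$$
Since $L$ is closed and contains $0$, we have $\chi(\lambda)\in L$. We claim that
$$\chi(\lambda)-\|\lambda\|\le e(\lambda,\mu)\le\chi(\lambda)+10\|\lambda\|+|\mu|\quad\text{for all }(\lambda,\mu)\in\mathbb R^4. \tag{3.11}$$

The left inequality is trivial unless $\|\lambda\|<\chi(\lambda)$. In that case, let $\|\lambda\|<c<\chi(\lambda)$. There are $\gamma\in L$ with $\gamma>c$ and $r\in(\beta(\gamma),2)$ with $r\lambda_1+\lambda_2>0$. Put
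$$l=\frac{c-\|\lambda\|}{r\lambda_1+\lambda_2}.$$
By Lemma 2.2(1), these values of $c,l,r$ are attained at some $s$ with $T(s)=1$. Then $h(s,\cdot)$ vanishes at $(\lambda_1,\lambda_2,-\|\lambda\|)\in P(\lambda)$, and its zeros in $P(0)$ have $\xi\le-c$. Proposition 3.2(1) gives $e(\lambda,\mu)\ge c-\|\lambda\|$. Now let $c\uparrow\chi(\lambda)$.

For the right inequality, assume $\chi(\lambda)<\infty$, and fix $s$ and $\zeta\in P(\lambda)$. Put
$$z=rz_1+z_2,\qquad z_j^-=\min\{z_j,0\},\qquad y=rz_1^-+z_2^- .$$
Then $y\le\min\{z,0\}$. Choose $\vartheta\in[0,1]$ with $\vartheta y=\min\{z,0\}$, taking $\vartheta=0$ if $z\ge0$, and set $z_j'=\vartheta z_j^-$. As $1\le r<2$,
$$\sum_{j=1}^2|z_j'-z_j^-|\le(1-\vartheta)|y|\le z-y=r[z_1]_++[z_2]_+\le3\|\lambda\| .$$
So $(z_1',z_2')\le0$ is within $4\|\lambda\|$ of $(z_1,z_2)$, and $rz_1'+z_2'=\min\{z,0\}$.

Take $\xi'$ from Lemma 3.2 and put $\zeta'=(z_1',z_2',\xi')$. Then $h(s,\zeta')\le h(s,\zeta)$. Also (3.7) holds, since either no coordinate has grown in absolute value, or $\zeta'=(0,0,\xi')$ with $|\xi'|\le c$.

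It remains to bound $\min\{c,l[z]_+/T\}$, which vanishes unless $z>0$. If $z>0$, then $0<z\le r\lambda_1+\lambda_2\le3\|\lambda\|$. For $\pi(s)\in\Omega$, this implies $c\le\chi(\lambda)$. For $\pi(s)\notin\Omega$, we have $l\le T$, and so $lz/T\le3\|\lambda\|$. Thus (3.6) holds with $b=\chi(\lambda)+8\|\lambda\|$, and Proposition 3.2(3) proves (3.11).

By (3.11) and the closedness of $L$, the type is contained in $L$. Conversely, let $\gamma_0\in L$ and put $\lambda^k=k^{-1}(-1,\ \beta(\gamma_0)+1/k,\ 0)$. Then
$$\chi(\lambda^k)=\sup\{\gamma\in L:\beta(\gamma)<\beta(\gamma_0)+1/k\}\longrightarrow\gamma_0 .$$
Hence $e(\lambda^k,0)\to\gamma_0$, and the type equals $L$. □

**Example 3.1** The set $\{0\}\cup[1,2]\cup\{3\}\cup\{+\infty\}$ is the type of a system of one convex polynomial and three linear functions. If only the level of the polynomial is perturbed, (3.11) gives $e(0,\mu)\le|\mu|$, in agreement with [10, Corollary 3.2].

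### 3.4 Hardness of recognizing a global error bound

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

Abrahamsen, Adamaszek and Miltzow [1] proved that the following problem is $\exists\mathbb R$-complete: decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 3.5** *From an instance of this problem one can compute, in polynomial time, a system with rational coefficients that consists of one convex polynomial of degree $54$ and one linear function, satisfies the Slater condition, and has the following properties:*

(1) *if the instance has no solution, the system has a Lipschitz-type global error bound;*

(2) *if the instance has a solution, then $\omega(\rho)=+\infty$ for all $\rho>0$.*

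*Consequently, for such systems it is $\forall\mathbb R$-hard to decide the existence of a Lipschitz-type global error bound, the existence of a Hölder-type one, or Hausdorff upper semicontinuity at $0$.*

*Proof* For each variable $y_i$, add the equation $(y_i-5/4)^2+\tilde y_i^2=9/16$ with a new variable $\tilde y_i$. Let $s=(y,\tilde y)$, and let $Q(s)$ be the sum of the squared residuals of all the equations. Then $Q$ is a nonnegative coercive quartic, and it has a zero exactly when the instance is solvable.

For $\zeta=(z,\xi)$, put $h=(z-Q(s)\xi)^2$. Form (3.5) with $J=\{1\}$, $\nu=8$, $a=4$ and $\varepsilon=1/\|h\|_1$. Since $\delta$ is a fixed rational number and the degree is $54$, the polynomial (3.4) can be written out in polynomial time.

If the instance has no solution, then $\gamma:=\min Q>0$. Let $z\le\rho$. Take $\zeta'=(0,[\xi-z/Q]_+)$ if $z>0$ and $\xi>0$, and $\zeta'=(\min\{z,0\},\xi)$ otherwise. Then $\|\zeta'\|\le\|\zeta\|$, and (3.6) holds with $b=(1+1/\gamma)\rho$. Proposition 3.2(2) gives $\omega(\rho)\le(2+1/\gamma)\rho$.

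If the instance has a solution, then $Q$ takes arbitrarily small positive values. For $Q(s)>0$, the function $h(s,\cdot)$ vanishes at $(\rho,\rho/Q(s))$, and its zeros in $P(0)$ have $\xi\le0$. Proposition 3.2(1) gives $\omega(\rho)\ge\rho/Q(s)$, and so $\omega(\rho)=+\infty$. □

## 4 Conclusions and remarks

The global results of [10] for a convex polynomial over a polyhedron depend essentially on keeping the linear constraints exact. Once two of them may be violated, every admissible modulus occurs, up to an arbitrarily small linear term. With three, every type of Hausdorff discontinuity available to convex polynomial systems occurs. The Slater condition excludes none of this behaviour.

We have not tried to minimize degrees or dimensions, and we do not determine the moduli or types available for a given pair $(n,d)$. Theorem 3.3 concerns linear constraints that may be violated, so it does not assert that $\kappa(n,d)^{-1}$ is optimal in [10, Theorem 3.1]. Finally, Theorem 3.2 uses several nonlinear constraints and nonnegative perturbations. It would be interesting to describe the excess functions of a single convex polynomial with linear constraints on a full neighbourhood of the origin.
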